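\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\svp}{\mathsf{SVP}}
\newcommand{\rip}{\mathsf{RIP}}
\newcommand{\fro}[1]{\|#1\|_F}
\DeclareMathOperator{\rank}{rank}

\title{Guarantees for Singular Value Projection via the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singular Value Projection ($\svp$) is a basic algorithm for recovering a rank-$k$ matrix from linear measurements. The main theorem of Meka, Jain and Dhillon states that, if the isometry constant satisfies $\delta_{2k}\le 1/3$, then $\svp$ reaches a universal multiple of the noise level at a universal geometric rate. We give a short proof, in which an iteration is analyzed by expanding one square and applying the parallelogram law twice. The idea is to compare the new iterate with a rank-$k$ matrix about halfway to the solution, instead of with the solution itself. This proves the theorem as stated, whereas the original argument excludes $\delta_{2k}=1/3$ and has constants that degenerate near it. The same idea covers the whole range $\delta_{2k}<1/2$.
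\end{abstract}

\section{Introduction}
The affine rank minimization problem asks for a solution of
\begin{equation}\tag{ARMP}
\min\ \rank(X)\quad\text{s.t.}\quad \A(X)=b,\qquad X\in\mathbb{R}^{m\times n},
\end{equation}
given a linear map $\A:\mathbb{R}^{m\times n}\to\mathbb{R}^d$ and $b\in\mathbb{R}^d$. Recht, Fazel and Parrilo \cite{RFP} showed that it is tractable under a {\sl restricted isometry property} ($\rip$). We use this property at rank $2k$, and write $\delta_{2k}$ for the least number with
\begin{equation}\label{rip}
(1-\delta_{2k})\fro{W}^2\le\|\A(W)\|^2\le(1+\delta_{2k})\fro{W}^2
\qquad\text{whenever }\rank(W)\le 2k .
\end{equation}

Meka, Jain and Dhillon \cite{MJD} introduced the algorithm $\svp$, recalled in Section~\ref{sec:svp}, and analyzed it following Garg and Khandekar \cite{GK}. Our purpose is a simple proof of their main theorem, which we state with explicit constants.

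\begin{theorem}[Main]\label{main}
Let $\delta_{2k}\le1/3$ and $b=\A(X^*)+e$, where $\rank(X^*)\le k$. Put $C=46$ and $D=19/20$. For every tolerance $T>0$ with $T\ge C^2\|e\|^2/2$, $\svp$ with step size $1/(1+\delta_{2k})$ returns a matrix $X$ with $\rank(X)\le k$ and $\|\A(X)-b\|^2\le T$ after at most
\[
\tau=\max\left\{1,\ \left\lceil\frac{1}{\log(1/D)}\log\frac{\|b\|^2}{2T}\right\rceil\right\}
\]
iterations.
\end{theorem}

The choice $T=(C^2+\epsilon)\|e\|^2/2$ gives \cite[Theorem 1.2]{MJD}. The maximum with $1$ only records that the algorithm always executes its loop once.

The proof in \cite{MJD} is the simplest earlier analysis in this setting that we know. It compares each new iterate with $X^*$, which produces the factor $2\delta_{2k}/(1-\delta_{2k})$. We compare instead with a rank-$k$ matrix near the midpoint of $X^*$ and the current iterate. The resulting proof has three advantages.
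\begin{enumerate}
\item One inequality with fixed numerical coefficients (Lemma~\ref{step}) serves for all $\delta_{2k}\le1/3$. No constant has to be tuned against $\delta_{2k}$, and the noise costs only a triangle inequality.
\item It gives the full statement. The argument of \cite{MJD} takes $C>(1+\delta_{2k})/(1-3\delta_{2k})$, so it yields neither the endpoint nor universal constants. It also ends with a bound on half the squared residual, while the theorem bounds the squared residual.
\item It uses nothing about singular values. The only earlier convergence proof known to us that covers $\delta_{2k}=1/3$ is that of T.~Zhang \cite{Z}, for noiseless data and smaller steps. It needs tangent spaces, a singular value inequality and a case analysis on the gradient.
\end{enumerate}

With different weights, the same comparison continues to work beyond $1/3$.

\begin{theorem}\label{half}
Let $\gamma=1-2\delta_{2k}>0$ and $b=\A(X^*)+e$, where $\rank(X^*)\le k$. If $\rank(X)\le k$ and $\|\A(X)-b\|\ge360\|e\|/\gamma^2$, then one iteration of $\svp$ from $X$ with step size $1/(1+\delta_{2k})$ multiplies the squared residual by at most $1-\gamma^2/540$.
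\end{theorem}

Section~\ref{sec:svp} describes the algorithm, and Section~\ref{sec:analysis} contains the whole proof of Theorem~\ref{main}. Section~\ref{sec:half} proves Theorem~\ref{half} and is not needed for the main theorem. Section~\ref{sec:related} discusses earlier work.

\section{Singular Value Projection (SVP)}\label{sec:svp}
Let $\mathcal{P}_k(Y)$ be a matrix of rank at most $k$ nearest to $Y$ in Frobenius norm, with ties broken arbitrarily. Given a step size $\eta$ and a tolerance $T$, $\svp$ sets $X^0=0$ and repeats
\[
X^{t+1}=\mathcal{P}_k\bigl(X^t+\eta\,\A^T(b-\A(X^t))\bigr)
\]
until the new iterate has squared residual at most $T$.

We take $\eta=1/(1+\delta_{2k})$ throughout. Multiply $\A$, $b$ and $e$ by $\sqrt\eta$, and $T$ by $\eta$. The same iterates are then produced with step size $1$, and the conclusions of both theorems are unaffected. We work in this scale from now on, with $\delta_{2k}$ keeping its original value. Define the quadratic form
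\[
q(W)=\fro{W}^2-\|\A W\|^2 .
\]
For $\delta_{2k}\le1/3$, condition \eqref{rip} gives
\begin{equation}\label{q}
0\le q(W)\le\|\A W\|^2\qquad\text{whenever }\rank(W)\le2k .
\end{equation}

\section{Analysis under $\rip$ with $\delta_{2k}\le1/3$}\label{sec:analysis}
We begin with the effect of one iteration on the residual.

\begin{lemma}\label{step}
Let $\rank(X)\le k$, $r=b-\A X$, $X^+=\mathcal{P}_k(X+\A^Tr)$ and $r^+=b-\A X^+$. Under the hypotheses of Theorem~\ref{main}, $\|r^+\|\le\|r\|$ and
\[
\|r^+\|^2\le\tfrac12\|r\|^2+\tfrac12\bigl(\tfrac78\|r\|+2\|e\|\bigr)^2 .
\]
\end{lemma}

\begin{proof}
Up to terms independent of $Z$, both $\fro{Z-X-\A^Tr}^2$ and $\|b-\A Z\|^2+q(Z-X)$ equal $\fro{Z-X}^2-2\langle r,\A(Z-X)\rangle$. So, by the definition of $X^+$, every $Z$ of rank at most $k$ satisfies
\begin{equation}\label{compare}
\|r^+\|^2+q(X^+-X)\le\|b-\A Z\|^2+q(Z-X).
\end{equation}
By \eqref{q} and the parallelogram law,
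\begin{equation}\label{mid}
\|r^+\|^2\le\|b-\A Z\|^2+\|\A Z-\A X\|^2
=\tfrac12\|r\|^2+\tfrac12\|\A(X+X^*-2Z)+e\|^2 .
\end{equation}
Taking $Z=X$ gives $\|r^+\|\le\|r\|$.

Let $P$ be the orthogonal projector onto the column space of $X$, and split $X^*-X$ into
\[
U=PX^*-X,\qquad V=X^*-PX^* .
\]
The matrices $Z=\frac12P(X+X^*)$ and $Z=\frac12(I+P)X^*$ have rank at most $k$. They make $X+X^*-2Z$ equal to $V$ and to $-U$, respectively. The reflected matrix $U-V=(2P-I)(X^*-X)$ has the same rank and Frobenius norm as $U+V=X^*-X$. Hence \eqref{q} gives $\|\A(U-V)\|^2\le\fro{U+V}^2\le2\|\A(U+V)\|^2$. Since $\A(U+V)=r-e$, the parallelogram law yields
\[
2\|\A U\|^2+2\|\A V\|^2=\|\A(U+V)\|^2+\|\A(U-V)\|^2\le3\|r-e\|^2 .
\]
Thus one of $\|\A U\|,\|\A V\|$ is at most $\frac{\sqrt3}{2}\|r-e\|\le\frac78\|r\|+\|e\|$. Use the corresponding $Z$ in \eqref{mid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
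Write $r_t=b-\A X^t$, and suppose for contradiction that $\|r_\tau\|^2>T$. The residual norms do not increase and $T\ge(32\|e\|)^2$, so $\|e\|\le\|r_t\|/32$ for $0\le t\le\tau$. Lemma~\ref{step} then gives
\begin{equation}\label{geo}
\|r_{t+1}\|^2\le\tfrac12\Bigl(1+\bigl(\tfrac{15}{16}\bigr)^2\Bigr)\|r_t\|^2\le D\|r_t\|^2\qquad(0\le t<\tau).
\end{equation}
Hence $\frac12\|r_\tau\|^2\le\frac12D^\tau\|b\|^2\le T$, which is the inequality at which the proof in \cite{MJD} stops.

The remaining factor of $2$ comes from the first iteration. Take $X=0$ and $Z=X^*/2$ in \eqref{compare}, regroup the quadratic form, and apply \eqref{q}:
\[
\|r_1\|^2-\tfrac14\|b+e\|^2\le\tfrac14q(X^*)-q(X^1)
=\tfrac13q(X^*-X^1)-\tfrac1{12}q(X^*-4X^1)\le\tfrac13\|r_1-e\|^2 .
\]
As $32\|e\|\le\|r_1\|\le\|b\|$ and $(33/32)^2\le9/8$, this gives $\frac58\|r_1\|^2\le\frac9{32}\|b\|^2$, so $\|r_1\|^2\le\frac12D\|b\|^2$. By \eqref{geo}, $\|r_\tau\|^2\le\frac12D^\tau\|b\|^2\le T$, a contradiction.
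\end{proof}

\section{Extension to $\delta_{2k}<1/2$}\label{sec:half}
We now aim one third of the way from $X$ to $X^*$. The notation $r,r^+,P,U,V$ is as in Lemma~\ref{step} and its proof.

\begin{proof}[Proof of Theorem~\ref{half}]
Put $\alpha=(1-\delta_{2k})/(1+\delta_{2k})$ and $s=\gamma/3$, so that $0<s\le1/3$ and $3\alpha-1\ge4s$. For $\rank(W)\le2k$ we have $\alpha\fro{W}^2\le\|\A W\|^2\le\fro{W}^2$, and hence $0\le q(W)\le2\|\A W\|^2$. Inequality \eqref{compare} did not use $\rip$, so for $\rank(Z)\le k$,
\begin{equation}\label{third}
\|r^+\|^2\le\|b-\A Z\|^2+2\|\A Z-\A X\|^2
=\tfrac23\|r\|^2+\tfrac13\|\A(X^*+2X-3Z)+e\|^2 .
\end{equation}

Let $u=\A U$, $v=\A V$ and $w=u+v=r-e$. The matrices $Z=X+\frac s3U$ and $Z=\frac12(I+P)X^*$ have rank at most $k$. They make $\A(X^*+2X-3Z)$ equal to $w-su$ and to $-(2u+v/2)$, respectively. Write the smaller of the squared norms of these two vectors as $\|w\|^2-g$. Then
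\[
g\ge2s\langle u,w\rangle-s^2\|u\|^2,\qquad g\ge\tfrac34\|v\|^2-3\|u\|^2 .
\]
The matrices $U\pm V/2$ are left multiples of $X^*-X$, so they have rank at most $2k$. Both have squared Frobenius norm $M=\fro{U}^2+\frac14\fro{V}^2$. Moreover $\|u\|^2\le M$ and $\|w\|^2\le4M$. Adding the two bounds on $g$ with weights $2/s$ and $2/3$, we obtain
\[
\Bigl(\frac2s+\frac23\Bigr)g\ \ge\ 3\|u+v/2\|^2-\|u-v/2\|^2-2s\|u\|^2
\ \ge\ (3\alpha-1-2s)M\ \ge\ \frac s2\|w\|^2 .
\]
Thus $g\ge s^2\|w\|^2/5=4\beta\|w\|^2$, where $\beta=\gamma^2/180$. For the better choice of $Z$, the last norm in \eqref{third} is therefore at most
\[
(1-2\beta)\|r-e\|+\|e\|\le(1-2\beta)\|r\|+2\|e\|\le(1-\beta)\|r\|,
\]
using the hypothesis $2\|e\|\le\beta\|r\|$. Hence $\|r^+\|^2\le(1-\beta/3)\|r\|^2$.
\end{proof}

The threshold $1/2$ cannot be raised in Theorem~\ref{half}, as an example of a known type shows (see \cite{ZBL,Z}). Take $k=1$ and $e=0$. In the original scale, let $\|\A(W)\|^2=\fro{W}^2+W_{11}W_{22}$ on $2\times2$ matrices, so that $\delta_2=1/2$. For $X^*=\mathrm{diag}(2,0)$, a gradient step of size $2/3$ sends $X=\mathrm{diag}(0,1)$ to the identity matrix, and $X$ is again a nearest matrix of rank one.

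\section{Related Work}\label{sec:related}
Earlier analyses of hard thresholding that bear on Theorem~\ref{main} fall into three groups.
\begin{itemize}
\item {\bf Comparison with the solution.} The function on the right of \eqref{compare} is the surrogate objective of Daubechies, Defrise and De Mol \cite{DDD}, used for hard thresholding by Blumensath and Davies \cite{BD}. We claim no novelty for \eqref{compare}. Setting $Z=X^*$ in it gives
\[
\|r^+\|^2\le\|e\|^2+\frac{2\delta_{2k}}{1-\delta_{2k}}\|r-e\|^2,
\]
which is the key lemma of \cite{MJD} and contains their noiseless rate. This line of argument starts with \cite{GK}. It was carried over to unions of subspaces by Blumensath \cite{B}, to approximate projections by Becker, Cevher and Kyrillidis \cite{BCK}, and to nonquadratic objectives by H.~Zhang, Bi and Lavaei \cite{ZBL}.

\item {\bf Isometry of order $3k$.} For sparse vectors, Foucart \cite{F} gave a very short proof under $\delta_{3k}<1/2$; see also \cite[Theorem 7.2]{JK}. Zhao and Luo \cite{ZL} reached $\delta_{3k}<(\sqrt5-1)/2$. These results concern unit steps and a different hypothesis, and do not give Theorem~\ref{main}.

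\item {\bf Critical points.} The threshold $1/2$ is known for the absence of spurious second-order critical points; see McRae and R.~Y.~Zhang \cite{MZ}. T.~Zhang \cite{Z} proved global linear convergence of $\svp$ up to this threshold, and his is the closest result to Theorem~\ref{half}. It is more general in allowing nonquadratic objectives and in quantifying the benefit of overestimating the rank. It is noiseless, requires a step strictly below $1/(1+\delta_{2k})$, and has an explicit rate that depends on the rank.
\end{itemize}

Applying $\rip$ to the sum and the difference of two orthogonal pieces is a standard device; see Cand\`es \cite{C}. Splitting an error along the subspaces of a low-rank matrix is also standard \cite{RFP}. What we have not seen elsewhere is the midpoint form \eqref{mid}, together with the two comparison matrices used in it. Table~\ref{tab} lists the convergence guarantees under $\rip$ of order $2k$.

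\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Proof & $\rip$ constant & Step size $\eta$ & Noise & Constants depend on\\\hline
Meka, Jain, Dhillon \cite{MJD} & $\delta_{2k}<1/3$ & $1/(1+\delta_{2k})$ & Yes & $\delta_{2k}$\\\hline
T.~Zhang \cite{Z} & $\delta_{2k}<1/2$ & below $1/(1+\delta_{2k})$ & No & $\delta_{2k}$, $\eta$, $k$\\\hline
Theorem~\ref{main} & $\delta_{2k}\le1/3$ & $1/(1+\delta_{2k})$ & Yes & nothing\\\hline
Theorem~\ref{half} & $\delta_{2k}<1/2$ & $1/(1+\delta_{2k})$ & Yes & $\delta_{2k}$\\\hline
\end{tabular}
\caption{What each analysis of $\svp$ proves.}\label{tab}
\end{table}

\section{Conclusion and Future Work}
The midpoint of two rank-$k$ matrices need not have rank $k$. Under $\rip$, however, some rank-$k$ matrix is closer to it than the endpoints are, by a fixed factor, when distances are measured through $\A$. This fact, combined with the definition of a projection, makes $\svp$ converge geometrically. We have not optimized the constants. It would be interesting to know whether the quadratic dependence on $1-2\delta_{2k}$ in Theorem~\ref{half} can be made linear.

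\end{document}
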